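# An Elementary Convergence Proof for the Multipass Incremental SVD

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multipass incremental SVD of Baker, Gallivan and Van Dooren approximates the $k$ dominant singular triplets of a matrix by repeated sweeps over blocks of columns. This paper derives its convergence and its linear rate from two exact estimates, without perturbation expansions. For a matrix of rank at least $k$, we prove convergence to singular subspaces provided that a fixed threshold eventually separates the retained singular values from the discarded ones, and that ties are broken by moving as little as possible. Such a threshold exists from every starting point if each pass reuses the directions discarded by the previous one, as in the original argument. It exists for arbitrary directions once the estimate of $\sigma_k$ exceeds $\sigma_{k+1}$. In the latter case we obtain the published asymptotic contraction factor, under the published condition on it, in a measure equivalent to the norm of the off-diagonal blocks. Examples show that the original statements fail without such qualifications.

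*Keywords:* singular value decomposition, incremental SVD, iterative methods, convergence analysis

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$, $m\ge n$, have singular values $\sigma_1\ge\dots\ge\sigma_n$. Two $k$-dimensional subspaces with orthogonal projectors $\Pi_u$ and $\Pi_v$ are left and right *singular subspaces* of $A$ if $\Pi_uA=A\Pi_v$. They are *dominant* if they carry $\sigma_1,\dots,\sigma_k$. Principal component analysis and model reduction need only the dominant pair, often for a matrix too large to factor directly.

*Low-rank incremental methods* [1, 2, 3] address this by reading one block of columns at a time and truncating to rank $k$ after each block. One pass gives only an approximation. Baker, Gallivan and Van Dooren [1] therefore restart the method on $AD$, where $D$ is orthogonal and begins with the current right basis.

Their analysis has two main results, which we cite with the numbering of their preprint. Theorem 2 of [1] states that, if $\sigma_k>\sigma_{k+1}$, the blocks coupling the current approximation to the rest of $A$ tend to zero and the iteration converges to singular subspaces. Theorem 3 states that, near the dominant SVD, these blocks shrink by a factor $cf$ per pass if $cf\le1$. Here $f$ is the number of blocks and $c$ is defined in Section 3.3.

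This paper obtains both results from one observation. The squared angles through which the right subspace turns are bounded above by the gain in $\|AV\|_F^2$, and they in turn bound the off-diagonal blocks left at the end of the pass. The tools are interlacing, the trace maximum principle and norm inequalities.

Two qualifications are needed, because the statements of [1] are false in their most literal reading.

- **Convergence** can fail if the remaining columns of $D$, or the choices made at ties, are arbitrary. With a minimal-motion tie rule, we prove it from every starting point for the iteration that the argument of [1] follows, in which block columns persist between passes. For arbitrary $D$ we prove it under the threshold condition (3) below.
- **The factor $cf$** need not compare the plain norms at the start and end of a pass. Near the dominant SVD and for arbitrary $D$, we prove the exact form of the inequality derived in [1]. We also prove ultimate pass-to-pass contraction by $cf$, when $cf\le1$, in an equivalent measure.

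Section 2 describes the iteration and earlier work. Section 3 contains the proofs, and Section 4 the counterexamples.

## 2. The Multipass Incremental SVD

This section fixes the notation and the hypotheses. Throughout, $1\le k<n$ and $\operatorname{rank}A\ge k$, which is weaker than $\sigma_k>\sigma_{k+1}$. We write $H=A^TA$ and $\phi(V)=\|AV\|_F^2$. All bases are orthonormal.

### 2.1. A Single Pass

A pass starts from an orthogonal matrix $D=[V_1\ D_2\ \cdots\ D_f]$, with fixed block widths, and a factorization $AV_1=Q_1B_1$. Here $Q_1$ is a basis with $k$ columns and $B_1$ is $k\times k$.

Step $j=2,\dots,f$ first chooses $P_j$, as wide as $D_j$, so that $[Q_{j-1}\ P_j]$ is a basis whose span contains the columns of $AD_j$. A small SVD then gives orthogonal $G_u$ and $G_v$ such that

$$[Q_j\ U_j]=[Q_{j-1}\ P_j]\,G_u,\qquad [V_j\ Z_j]=[V_{j-1}\ D_j]\,G_v,$$

$$AV_j=Q_jB_j,\qquad AZ_j=U_jE_j,\qquad \|E_j\|_2\le\sigma_{\min}(B_j). \tag{1}$$

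The directions $Z_j$ are discarded. Cauchy interlacing gives

$$\sigma_a(B_j)\ge\sigma_a(B_{j-1})\quad(1\le a\le k),\qquad \|E_j\|_2\le\min\{\|AD_j\|_2,\ \sigma_{k+1}\}. \tag{2}$$

The motion of the two subspaces is measured by

$$X_j=U_j^TQ_{j-1},\qquad Y_j=Z_j^TV_{j-1}.$$

The span of $V_j$ is unique unless $\|E_j\|_2=\sigma_{\min}(B_j)$. We adopt the *tie rule* that in this case $V_j$ is chosen to minimize $\|Y_j\|_F$. This makes precise the exclusion of swapping in [1].

At the end of the pass, put $Z=[Z_2\ \cdots\ Z_f]$, so that $[V_f\ Z]$ is orthogonal. The *off-diagonal blocks* of [1] are $A_{1i}=Q_f^TAZ_i$. We collect them in

$$C=[A_{12}\ \cdots\ A_{1f}],\qquad\text{so that}\qquad A^TQ_f=V_fB_f^T+ZC^T.$$

### 2.2. Restarting

The next pass starts from $Q_f,B_f,V_f$ and any completion of $V_f$ to an orthogonal $D$. We write $\phi_p$ and $C_p$ for $\phi(V_f)$ and $C$ after pass $p$, and $B$ for the current $B_j$.

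After one pass $B$ is nonsingular. Otherwise (1) and (2) would give $AZ=0$, and hence $\operatorname{rank}A<k$.

The *threshold condition* is that, for some $\beta>0$,

$$\|E_j\|_2\le\beta\le\sigma_{\min}(B_{j-1})\qquad\text{at every step from some pass on.} \tag{3}$$

By (2), it holds in each of the following cases.

**(a)** Each pass takes its $D_j$ to be the $Z_j$ of the previous pass. The starting point is arbitrary. Then $\|E_j\|_2$ cannot increase from pass to pass, and $\beta$ may be taken as $\sigma_{\min}(B)$ after the first pass.

**(b)** The completions are arbitrary, and $\sigma_{\min}(B)>\sigma_{k+1}$ at some step. Then $\beta$ may be taken as that value of $\sigma_{\min}(B)$.

Case (a) is the setting of the proof of Theorem 2 in [1], which follows the same block columns through all passes and uses their bound by $\sigma_{\min}(B)$. Case (b) contains the local setting of Theorem 3 in [1].

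### 2.3. Previous Work

In [1], convergence is argued by contradiction from the growth of $\|B\|_F$. The rate is derived separately, using the subspace perturbation theory of Stewart and Sun [4] and a Sylvester equation, with second-order terms neglected. The constants below, and the idea of following the fill-in of an annihilated block, come from [1]. We know of no other convergence proof for this iteration.

In [5], Ruhe relates coordinate relaxation for one eigenvector to the SOR method, and in [6] Maliassov relates block relaxation to the Schwarz method. In [7], Forsythe and Henrici show that large rotations can defeat the cyclic Jacobi method. Our first two examples are in that spirit.

The pattern of combining sufficient ascent with an error bound is that of Luo and Tseng [8]. The first inequality of Lemma 1 is a quadratic residual bound of the type studied by Mathias [9], and the second is the curvature lemma of Vu and Lei [10]. The bound on $X_j$ in Theorem 2(i) follows Wedin's argument [11]. In [12], Liu, Wu and So prove a Łojasiewicz inequality for trace optimization. We obtain the special case needed here from an estimate of Kato–Temple type [13]. All of these estimates are proved below.

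## 3. Convergence Properties of the Iteration

Section 3.1 proves the two estimates. Section 3.2 deduces convergence from them, and Section 3.3 deduces the rate.

### 3.1. Two Estimates

**Lemma 1.** *Let $[V\ Z]$ have orthonormal columns. Let $AV=QB$, with $Q$ a basis and $B$ square, and put $C=Q^TAZ$. Suppose that $\|AZ\|_2\le\nu<\sigma\le\sigma_{\min}(B)$. Then every basis $W$ of the same size as $V$ in the span of $[V\ Z]$ satisfies*

$$\phi(W)-\phi(V)\le\frac{\sigma^2}{\sigma^2-\nu^2}\,\|C\|_F^2. \tag{4}$$

*If $C=0$, then*

$$\phi(V)-\phi(W)\ge(\sigma^2-\nu^2)\,\|Z^TW\|_F^2. \tag{5}$$

*Proof.* Write $W=VG_{11}+ZG_{21}$, where $G=(G_{ab})$ is an orthogonal $2\times2$ block matrix. Then

$$G_{11}G_{11}^T=I-G_{12}G_{12}^T,\qquad G_{21}G_{11}^T=-G_{22}G_{12}^T,\qquad \|G_{12}\|_F=\|G_{21}\|_F.$$

Put $b=\|BG_{12}\|_F$, so that $b\ge\sigma\|G_{21}\|_F$. Expanding $\|QBG_{11}+AZG_{21}\|_F^2$ gives

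$$
\begin{aligned}
\phi(W)-\phi(V)&=-b^2+\|AZG_{21}\|_F^2-2\operatorname{trace}\big((BG_{12})^TCG_{22}\big)\\
&\le-(1-\nu^2/\sigma^2)\,b^2+2b\,\|C\|_F.
\end{aligned}
$$

Maximizing over $b$ gives (4). If $C=0$, the bound $b\ge\sigma\|Z^TW\|_F$ gives (5). □

For a given pass, define as in [1]

$$\sigma_+=\sigma_{\min}(B_1),\qquad \sigma_-=\max_j\|E_j\|_2,\qquad \gamma=\max_{2\le i<j\le f}\frac{\|P_j^TAZ_i\|_2}{\|AZ_i\|_2}\le1.$$

Empty maxima and $0/0$ are read as zero.

**Lemma 2.** *If $\sigma_+>0$, then in both the spectral and the Frobenius norm,*

$$\sigma_+\|X_j\|\le\sigma_-\|Y_j\|,\qquad \|Q_j^TAZ_i\|\le\gamma\sigma_-\sum_{i<h\le j}\|X_h\|\quad(2\le i\le j). \tag{6}$$

*Consequently,*

$$\|C\|_F^2\le\frac{(f-1)^2\gamma^2\sigma_-^4}{2\sigma_+^2}\sum_{j=2}^f\|Y_j\|_F^2. \tag{7}$$

*Proof.* Since $V_{j-1}=V_jV_j^TV_{j-1}+Z_jY_j$, equation (1) gives

$$X_jB_{j-1}=U_j^TAV_{j-1}=E_jY_j.$$

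This proves the first inequality.

For the second, note that $Q_i^TAZ_i=0$ and

$$Q_j^TAZ_i=(Q_j^TQ_{j-1})\,Q_{j-1}^TAZ_i+(Q_j^TP_j)\,P_j^TAZ_i.$$

The matrices $Q_j^TP_j$ and $X_j$ are the two off-diagonal blocks of the orthogonal matrix $G_u^T$, so they have the same singular values. Step $j>i$ therefore increases the norm by at most $\gamma\sigma_-\|X_j\|$.

By (6) and the Cauchy–Schwarz inequality,

$$\|A_{1i}\|_F^2\le(f-i)\,\frac{\gamma^2\sigma_-^4}{\sigma_+^2}\sum_j\|Y_j\|_F^2.$$

Summing over $i$, with $\sum_{i=2}^f(f-i)\le(f-1)^2/2$, gives (7). □

### 3.2. Convergence to Singular Subspaces

We first put (5) in a uniform form. This is immediate unless $B$ has singular values equal to $\beta$, which is the only place where the tie rule is needed.

**Lemma 3.** *Under (3), there is an $\epsilon>0$ such that every step from some pass on satisfies*

$$\phi(V_j)-\phi(V_{j-1})\ge\epsilon\,\|Y_j\|_F^2. \tag{8}$$

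*Proof.* The singular values of $B$ are nondecreasing. Hence there is an $\epsilon>0$ such that, at all steps covered by (3), each either equals $\beta$ or has square at least $\beta^2+\epsilon$. If none equals $\beta$, apply (5) to $V_j$, $Z_j$ and $W=V_{j-1}$.

Suppose that $t>0$ singular values of $B_j$ equal $\beta$. Restrict $A$ to the span of $[V_{j-1}\ D_j]$, and let $V^+$ hold its $k-t$ right singular vectors with values above $\beta$. The span of $V_{j-1}$ contains a $t$-dimensional subspace $\mathcal N$ orthogonal to $V^+$.

On $\mathcal N$ we have $\|Ax\|_2\ge\beta\|x\|_2$ by (3), while the singular values outside $V^+$ are at most $\beta$. So $\mathcal N$ consists of singular vectors with value $\beta$, and $\operatorname{span}V^+\oplus\mathcal N$ is an admissible choice for the span of $V_j$. Let $Z'$ be the directions that this choice discards.

If $t=k$, the tie rule gives $Y_j=0$. Otherwise, apply (5) to $V^+$, $Z'$ and a basis $W$ of the orthogonal complement of $\mathcal N$ in $\operatorname{span}V_{j-1}$. The gain is at least $\epsilon\|Z'^TV_{j-1}\|_F^2$, which is at least $\epsilon\|Y_j\|_F^2$ by the tie rule. □

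**Theorem 1.** *Assume the tie rule and condition (3), which holds in cases (a) and (b). Then $C_p\to0$, and the spans of $Q_j$ and $V_j$ converge to a pair of left and right singular subspaces of $A$. The errors are bounded by a geometric sequence. In case (b) the limit is the dominant pair.*

*Proof.* We have $\gamma\le1$ and $\sigma_-\le\beta\le\sigma_+$. Thus (7) and (8) give, for all large $p$,

$$\|C_p\|_F^2\le\frac{f^2\beta^2}{2\epsilon}\,(\phi_p-\phi_{p-1}). \tag{9}$$

The sequence $\phi_p$ increases to a finite limit $\phi_\infty$, so $C_p\to0$.

It remains to show that the subspaces settle. Let $d>0$ be a lower bound on the distance between distinct eigenvalues of $H$. Take a unit vector $v$, put $\theta=v^THv$ and $r=Hv-\theta v$, and let $\lambda$ be an eigenvalue nearest to $\theta$. Then $|\theta-\lambda|\le\|r\|_2$. Every eigenvalue $\mu$ satisfies $d\,|\mu-\lambda|\le(\mu-\lambda)^2$, so expanding $v$ in eigenvectors gives

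$$d\,|\theta-\lambda|\le\|(H-\lambda I)v\|_2^2=\|r\|_2^2+(\theta-\lambda)^2\le2\|r\|_2^2.$$

Apply this to the $k$ vectors $v=V_fy$, with $y$ running over a basis of right singular vectors of $B_f$. Their residuals are $ZC^TB_fy$. Hence $\phi_p$ lies within $2\sigma_1^2\|C_p\|_F^2/d$ of the finite set of sums of $k$ eigenvalues of $H$, repetitions allowed.

It follows that $\phi_\infty$ belongs to this set and is eventually its nearest point to $\phi_p$. With (9), we obtain for some constant $K$

$$\phi_\infty-\phi_p\le K(\phi_p-\phi_{p-1}),\qquad\text{that is,}\qquad \phi_\infty-\phi_p\le\frac K{K+1}\,(\phi_\infty-\phi_{p-1}).$$

By (8), (6) and (9), the matrices $Y_j$, $X_j$ and $C_p$ decay geometrically in $p$. Step $j$ changes $V_jV_j^T$ and $Q_jQ_j^T$ by $\sqrt2\|Y_j\|_F$ and $\sqrt2\|X_j\|_F$ in Frobenius norm. These projectors therefore converge geometrically, to $\Pi_v$ and $\Pi_u$ respectively.

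Since $Q_fQ_f^TA-AV_fV_f^T=Q_fCZ^T$, we have $\Pi_uA=A\Pi_v$. In case (b) the limit carries $k$ singular values larger than $\sigma_{k+1}$, so it is dominant. □

### 3.3. The Rate of Convergence

Consider case (b), from the first pass that starts with $\sigma_+>\sigma_{k+1}$. By (2), we have $\sigma_-\le\sigma_{k+1}<\sigma_+$. For each pass define

$$g=\sigma_+^2-\sigma_-^2,\qquad c=\frac{\gamma\sigma_-^2}{g},\qquad \rho=(f-1)c,\qquad \delta=\max_j\|Q_{j-1}^TAD_j\|_2.$$

The constant $c$ is that of [1], and $\delta$ is the largest norm of a block at the moment it is annihilated. The condition $cf\le1$ implies $\rho<1$. We measure the error after pass $p$ by

$$\Delta_p=\sigma_1^2+\dots+\sigma_k^2-\phi_p.$$

**Theorem 2.** *In case (b), with arbitrary completions, the following hold for the passes just described.*

*(i) Every pass ends with $\|A_{1i}\|_2\le(f-2)\,c\,\delta$ for all $i$.*

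*(ii) Every sufficiently late pass $p$ with $\rho<1$ satisfies*

$$\sqrt{\Delta_p}\le\rho\,\sqrt{\Delta_{p-1}}\le cf\,\sqrt{\Delta_{p-1}}.$$

*(iii) Fix $\kappa>\sigma_k^2/(\sigma_k^2-\sigma_{k+1}^2)$. For all large $p$,*

$$\|C_p\|_F^2\le\Delta_p\le\kappa\,\|C_p\|_F^2.$$

*In particular, if $cf\le\bar\rho\le1$ in all late passes, then $\|C_{p+q}\|_F\le\sqrt\kappa\,\bar\rho^{\,q}\,\|C_p\|_F$ for all large $p$ and all $q\ge0$.*

*Proof.* (i) Expanding $Z_j$ in the basis $[V_{j-1}\ D_j]$ gives

$$X_j^TE_j=Q_{j-1}^TAZ_j=B_{j-1}Y_j^T+(Q_{j-1}^TAD_j)\,D_j^TZ_j.$$

Thus $\sigma_+\|Y_j\|_2\le\sigma_-\|X_j\|_2+\delta$. The first inequality of (6) now gives $\|X_j\|_2\le\sigma_-\delta/g$, and the second gives the claim.

(ii) By (5), step $j$ gains at least $g\|Y_j\|_F^2$. So (7) yields

$$\|C_p\|_F^2\le\frac{\rho^2g}{2\sigma_+^2}\,(\Delta_{p-1}-\Delta_p). \tag{10}$$

To apply (4) we need a bound on $\|AZ\|_2$. Put $\tau=\sum_j\|X_j\|_2$. By Theorem 1, late passes have $(f-2)\tau\le1$. The columns of $AZ_j$ lie in the span of $[Q_{j-1}\ P_j]$, so for $i<j$, (6) gives

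$$\|Z_j^THZ_i\|_2\le\sigma_-\big(\|Q_{j-1}^TAZ_i\|_2+\|P_j^TAZ_i\|_2\big)\le(1+\tau)\,\gamma\sigma_-^2.$$

The norm of a symmetric block matrix is at most the largest row sum of the norms of its blocks. Hence

$$\|AZ\|_2^2\le\sigma_-^2+(f-2)(1+\tau)\,cg\le\sigma_+^2-(1-\rho)g.$$

Apply (4) with $\sigma=\sigma_+$ and $W$ a dominant right singular basis, and then use (10):

$$\Delta_p\le\frac{\sigma_+^2\,\|C_p\|_F^2}{(1-\rho)g}\le\frac{\rho^2}{2(1-\rho)}\,(\Delta_{p-1}-\Delta_p).$$

This rearranges to $\big(1+(1-\rho)^2\big)\Delta_p\le\rho^2\Delta_{p-1}$, which proves (ii).

(iii) The lower bound follows from

$$\phi_p+\|C_p\|_F^2=\|Q_f^TA\|_F^2\le\sigma_1^2+\dots+\sigma_k^2.$$

The upper bound is (4), because Theorem 1 gives $\sigma_{\min}(B)\to\sigma_k$ and $\|AZ\|_2\to\sigma_{k+1}$. □

**Remark 1.** Part (i) is the inequality on which the proof of Theorem 3 in [1] ends, here with no neglected terms. Parts (ii) and (iii) give the comparison between passes, even though the blocks may be remixed at every restart.

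**Remark 2.** Theorem 1 gives a linear rate without the condition $cf\le1$. In case (a) it also needs no gap between $\sigma_k$ and $\sigma_{k+1}$.

## 4. Necessity of the Qualifications

This section gives one example for each qualification made in Section 1. In all three, $k=1$, every block has one column, and $\sigma_1>\sigma_2$.

**Example 1 (arbitrary completions).** Let $A=\operatorname{diag}(5,1,4,2)$ and $\theta_p=15-2^{-p}$ for $p\ge0$. Each of the planes $\operatorname{span}(e_1,e_2)$ and $\operatorname{span}(e_3,e_4)$ contains a unit vector $x$ with $\phi(x)=\theta_p$. A unit vector $x'$ perpendicular to $x$ in the same plane has $\phi(x')\le26-\theta_p\le12$.

Start pass $p$ from a vector $v$ in one plane with $\phi(v)=\theta_{p-1}$. Choose $y$ in the other plane with $\phi(y)=\theta_p$, and set

$$D=[v\ \ y'\ \ y\ \ v'].$$

Every step compares vectors from different planes, so it simply keeps the one with larger $\phi$. The pass discards $y'$, replaces $v$ by $y$, and discards $v'$. No tie occurs.

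Thus $\phi_p\to15$, which is at distance $1$ from the spectrum of $H$, and $\|C_p\|_F\ge1/4$ for all $p$. Theorem 2 of [1] therefore fails for unrestricted $D$. Every annihilated block is already zero, yet $Q$ changes in every pass.

**Example 2 (arbitrary tie-breaking).** Let $A=H^{1/2}$, where

$$H=\begin{bmatrix}3&0&2&0\\0&3&0&1\\2&0&3&0\\0&1&0&3\end{bmatrix}$$

has eigenvalues $5,4,2,1$. Start from $D=I$, restart as in case (a), and resolve each tie in favor of the incoming vector. Every step then compares neighbors in the cyclic order $e_1,e_2,e_3,e_4$, and is a tie. So $\phi_p=3$ for all $p$, and $C_p$ does not tend to zero.

**Example 3 (the plain norm).** Let $\mu^2=1/(f+2)$. Let $A$ be the $f\times f$ matrix whose only nonzero rows are $(1,\eta,\dots,\eta)$ and $(0,\mu,\dots,\mu)$, and take $D=I$. For small $\eta>0$ we are in case (b), arbitrarily near the dominant SVD. Also $cf<1$, since $\gamma\le1$ and

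$$\sigma_-^2/g\to c_0=1/(f+1)\qquad\text{as }\eta\to0.$$

To first order in $\eta$, annihilating an entry $x$ of the first row rotates $Q$ by $x\mu/(1-\mu^2)$. This adds $c_0x$ to each other off-diagonal entry of that row. The entry annihilated at step $j$ is therefore $(1+c_0)^{j-2}\eta+o(\eta)$, and the pass ends with

$$A_{1i}=\big((1+c_0)^{f-1}-(1+c_0)^{i-1}\big)\,\eta+o(\eta).$$

Let $\eta\to0$ and then $f\to\infty$. The largest entry is multiplied by $e-1>1$, and the squared Frobenius norm by

$$\int_0^1(e-e^s)^2\,ds=\frac{4e-e^2-1}{2}>1.$$

Both plain norms can thus grow during a pass with $cf<1$.

## 5. Concluding Remarks

The convergence theory of the multipass incremental SVD reduces to a comparison of two Rayleigh quotients (Lemma 1) and a bound on fill-in (Lemma 2). With the tie rule, these give linear convergence to singular subspaces under the threshold condition. Near the dominant SVD they give the factor $cf$ of [1], in the sense of Theorem 2.

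The implementation in [1] completes $D$ with Householder reflectors. Our results cover that choice whenever (3) holds, and in particular once $\sigma_{\min}(B)>\sigma_{k+1}$. We have not determined whether it converges from every starting point. Example 1 shows that a proof would have to use the structure of those reflectors.
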